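# A Branch-and-Bound Algorithm for Sums of Linear Ratios That Competes with the Best Subdivision of Each Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a sum of a fixed number $p$ of linear ratios with positive denominators on a polytope. Kuno proved that his trapezoidal algorithm finds an $\epsilon$-optimal solution in finite time, and later algorithms come with worst-case bounds. We give bounds relative to the best subdivision of each instance. The pieces of a subdivision are convex, and each must be fathomed by a concave overestimator on a product of $p$ polygons with boundedly many vertices, as in the usual termwise relaxations. If $N$ such pieces can be obtained by branching on a given list of ratios of fixed length, our deterministic rule solves $N$ linear programs, up to a factor polylogarithmic in $1/\epsilon$ and the ranges of the data. If $M$ pieces of any convex shape suffice, our randomized rule succeeds with high probability after $M^2$ linear programs, up to a factor of the same kind. For rational data, both rules extend to $\epsilon=0$ with a factor polynomial in the input length.

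**Key words:** Global optimization, fractional programming, sum of linear ratios, branch-and-bound algorithm, instance optimality.

## 1. Introduction

One linear ratio can be optimized on a polytope by one linear program [9], but a sum of two is already NP-hard [19]. Sums of ratios are therefore usually solved by branch and bound. Kuno [17] subdivided the range of each ratio and overestimated the ratio on a trapezoid. His main result, Theorem 5.1 of [17], says that this algorithm is finite for every tolerance $\epsilon>0$, under either bisection or $\omega$-division. Benson [5] used concave envelopes, and many other relaxations and branching spaces have followed; see [16, 18] for recent examples. For fixed $p$ and positive data there are also approximation schemes with running time polynomial in $1/\epsilon$ [11, 21].

These guarantees concern termination or the worst case. They leave open whether an algorithm is fast on an instance that *could* be solved with few subproblems. Section 6 gives instances with a tree of $2^p$ leaves on which standard strategies need a power of $1/\epsilon$.

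Instance-by-instance guarantees are known for black-box Lipschitz optimization, through the work of Hansen, Jaumard and Lu [14] and of Bachoc, Cesari and Gerchinovitz [3]. There, cells of a single shape suffice. In integer programming, Dey et al. [12] compare strong branching with the smallest tree, and Gläser and Pfetsch [13] show that small trees are hard to compute. Closest to our method is the work of Abo Khamis et al. [1] on database joins. They verify a cover in dimension $d$ in time about $C^{d/2}$, where $C$ is the size of the smallest certificate made of boxes. We know of no published guarantee of this kind for sums of ratios.

In this paper we give one, for fixed $p$. The competing subdivisions may use the optimal value and the tightest relaxations on products of polygons with boundedly many vertices. Theorem 5.1 has two parts, both up to polylogarithmic factors:

- The work of a deterministic rule is linear in the size of the best tree that branches on a given list of ratios, at arbitrary real points.
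- With high probability, the work of a randomized rule is quadratic in the size of the best cover by arbitrary convex sets. This cover need not come from a tree, and the exponent 2 does not depend on $p$.

The polylogarithmic factors have large degree, and we make no claim about practical speed.

Section 2 defines the two benchmarks. Section 3 treats the bounding operation and shows that every fathomed set has a simple structure near the optimum. Section 4 develops the two branching rules. Section 5 states the algorithm and proves the main theorem. Section 6 examines two test problems.

## 2. The problem and its best subdivisions

Our problem is

$$\text{maximize } f(x)=\sum_{i=1}^p r_i(x)\quad\text{subject to } x\in X,\qquad r_i=\eta_i/\xi_i. \tag{2.1}$$

Here $X$ is a nonempty polytope given by linear constraints, $\xi_i$ and $\eta_i$ are affine, and $\xi_i>0$ on $X$. The numerators may have any sign. We scale each pair $(\xi_i,\eta_i)$ so that $\min_X\xi_i=1$.

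Let $z^*$ be the optimal value and $x^*$ a fixed optimal solution. A point $x\in X$ is *$g$-optimal* if $f(x)\ge z^*-g$. We write $y(x)=(\xi_i(x),\eta_i(x))_{i=1}^p\in\mathbb R^{2p}$ and $F(y)=\sum_i\eta_i/\xi_i$.

Fix an integer $k\ge4$. A compact convex set $Y\subset X$ is *$\epsilon$-fathomable* if it is empty, or if there are convex polygons $T_1,\dots,T_p$ in the half-plane $\xi>0$, each with at most $k$ vertices, and a concave function $\phi$ on $T=T_1\times\dots\times T_p$ such that

$$y(Y)\subset T,\qquad \phi\ge F\ \text{ on } T,\qquad \phi\le z^*+\epsilon\ \text{ on } y(Y). \tag{2.2}$$

This covers Kuno's trapezoids. With $k=8$, it covers every termwise concave relaxation derived from interval bounds on $\xi_i$, $\eta_i$, $\xi_i+\eta_i$ and $r_i$, including the concave envelope. Let

$$M(\epsilon)=\text{the least number of $\epsilon$-fathomable sets whose union is } X.$$

Next, let $q_1,\dots,q_d$ be a list of linear ratios with positive denominators on $X$. It must contain every $r_i$ and $\xi_i$, and it may contain other functions, such as the numerators. A *tree* has root $X$ and divides each inner node by $q_j\le w$ and $q_j\ge w$, for any $j$ and any real $w$. Let

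$$N(\epsilon)=\text{the least number of leaves of a tree whose leaves are all $\epsilon$-fathomable}.$$

Then $M(\epsilon)\le N(\epsilon)$, and every run of Kuno's algorithm solves at least $N(\epsilon)$ subproblems. Some algorithms first apply a Charnes–Cooper transformation. The result is again of the form (2.1), so everything below applies to it.

Let $\kappa$ be the largest quotient $\max_X/\min_X$ among the denominators of the list, and let $\rho$ be the largest length of an interval $r_i(X)$. For $\epsilon>0$, put

$$\Lambda=\lceil\log_2\max\{2,\ \kappa,\ \rho/\epsilon\}\rceil .$$

These ranges are found by $O(d)$ linear programs [9]. We drop the members of the list that are constant on $X$ and rescale the others to have range $[0,1]$. If none remains, then $f$ is constant. The symbols $r_i$ and $\xi_i$ keep their original scale. **Throughout, $p$, $d$ and $k$ are fixed, and implied constants depend only on them.**

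The algorithm works in rounds, with a tolerance $\delta$ that is halved down to $\epsilon$. A round starts with a $2\delta$-optimal incumbent and aims to end with a $\delta$-optimal one. It combines two operations:

*Bounding.* Solve a linear program on a box and update the incumbent.

*Branching.* Decide which boxes to examine next.

## 3. Bounding operation

A *rectangle* is a set $[s,t]\times[u,v]$ in the $(r,\xi)$-plane with $u>0$. Its *size* is $(t-s)(v-u)/v$, which is monotone under inclusion. The condition that $(r_i(x),\xi_i(x))$ lies in a rectangle is linear in $x$. Our estimator is a McCormick-type inequality [20].

**Lemma 3.1.** *If $(r_i,\xi_i)\in[s,t]\times[u,v]$, then the affine function $\ell_i=s+(\eta_i-s\xi_i)/v$ satisfies*

$$s\le\ell_i\le r_i\le\ell_i+(t-s)(v-u)/v .$$

*Proof:* We have $\ell_i-s=(r_i-s)\xi_i/v$ and $r_i-\ell_i=(r_i-s)(1-\xi_i/v)$. ■

When a box $R$ prescribes one rectangle for each $i$, we put $\ell_R=\sum_i\ell_i$ and let $E(R)$ be the sum of the sizes. On $R$ we then have

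$$\ell_R\le f\le\ell_R+E(R). \tag{3.1}$$

The next two results show that no relaxation allowed by (2.2) is much stronger.

**Lemma 3.2.** *Let $T$ be a convex polygon in $\{\xi>0\}$ with at most $k$ vertices. Let $\psi=\eta/\xi-a\xi-h\eta$ for real $a,h$, and let $\mu=\max_T\psi$. Let $I$ be an interval of length at most $\rho$, and let $g\ge\epsilon$. Then the pairs $(\eta/\xi,\xi)$ with*

$$(\xi,\eta)\in T,\qquad \psi\ge\mu-g,\qquad 1\le\xi\le2^\Lambda,\qquad \eta/\xi\in I$$

*are covered by $O(\Lambda)$ rectangles of size at most $8g$, each with $v\le2u$ and $[s,t]\subset I$.*

*Proof:* Consider the interval of abscissae of $T$ that lie in $[1,2^\Lambda]$. If it has at most one point, the claim is trivial. Otherwise, cut it at the abscissae of the vertices, at the powers of two, and wherever $|1-h\xi|=2^{-m}$ for some $m=1,\dots,\Lambda$. This gives $O(\Lambda)$ intervals $[u,v]$ with $v\le2u$. We use at most two rectangles for each.

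If $|1-h\xi|\le2^{-\Lambda}$ on $[u,v]$, then $(v-u)/v\le2^{1-\Lambda}$. Hence $I\times[u,v]$ has size at most $2\epsilon$.

Otherwise $1-h\xi$ has constant sign on $[u,v]$. Let $\omega>0$ be the minimum of its absolute value. We claim that

$$(v-u)/v\le2\omega. \tag{3.2}$$

This is clear if $\omega\ge1/4$. If $\omega<1/4$, the cuts ensure that $\omega\le|1-h\xi|\le2\omega$. Then $h(v-u)\le\omega$ and $hv\ge1/2$, which gives (3.2).

Let $\eta=\alpha_1\xi+\alpha_0$ be the upper edge of $T$ over $[u,v]$ if $1-h\xi>0$, and the lower edge otherwise. On this edge the ratio is $\bar r(\xi)=\alpha_1+\alpha_0/\xi$. Let $G(\xi)\ge0$ be the value of $\mu-\psi$ there. For $(\xi,r\xi)\in T$ with $\xi\in[u,v]$,

$$\mu-\psi(\xi,r\xi)=G(\xi)+|1-h\xi|\,|r-\bar r(\xi)| .$$

So the points to be covered satisfy $G(\xi)\le g$ and $|r-\bar r(\xi)|\le g/\omega$.

The function $G$ is affine minus $\alpha_0/\xi$, hence convex or concave. Therefore $\{G\le g\}$ consists of at most two intervals $[u',v']$. On each of them,

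$$\frac{|\alpha_0|(v'-u')^2}{u'v'(u'+v')}=\Big|G(u')+G(v')-2G\big(\tfrac{u'+v'}2\big)\Big|\le2g .$$

The range of $\bar r$ on $[u',v']$ has length $|\alpha_0|(v'-u')/(u'v')$. By the last inequality, this length times $(v'-u')/v'$ is at most $4g$. Widening the range by $g/\omega$ at both ends adds at most $4g$ to the size, by (3.2). Finally, intersect it with $I$. ■

**Proposition 3.3.** *Let $Y$ be $\epsilon$-fathomable and $g\ge\epsilon$. For each $i$, there are $O(\Lambda)$ rectangles that cover the pairs $(r_i(x),\xi_i(x))$ of all $g$-optimal $x\in Y$. Each has size at most $24g$, $v\le2u$ and $t-s\le\rho$.*

*Proof:* Assume $Y\ne\emptyset$. The convex hull of the graph of $F$ over $T$ is compact and lies on or below the graph of $\phi$. By (2.2), it is disjoint from the closed convex set $y(Y)\times[z^*+2\epsilon,\infty)$. Separate the two sets strictly. Since $y(Y)\subset T$, the hyperplane is not vertical, and the second set lies above it. Thus some linear function $h$ satisfies

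$$F(y)-h(y)<z^*+2\epsilon-h(y(x))\qquad(y\in T,\ x\in Y).$$

If $x$ is $g$-optimal, then $y(x)$ maximizes $F-h$ on $T$ to within $3g$. The function $F-h$ is separable and $T$ is a product. Hence each pair $(\xi_i(x),\eta_i(x))$ maximizes the $i$th summand on $T_i$ to within $3g$. Apply Lemma 3.2 with $3g$ and $I=r_i(X)$. ■

## 4. Branching operation

We now fix a round with tolerance $\delta\ge\epsilon$. Let $z_0\ge z^*-2\delta$ be the incumbent value at its start. We give two rules, one for each benchmark.

### WEIGHTED BISECTION

Let $B=(p+5)\Lambda+B_0$, where the constant $B_0$ is chosen in Lemma 4.3, and let $\nu=2^{-B}$. A *dyadic box* is a product of $d$ closed intervals, each obtained from $[0,1]$ by at most $B$ halvings. A *dyadic tree* starts from $R_0=[0,1]^d$ and repeatedly halves one side of a box.

A dyadic box $R$ prescribes a rectangle for each $i$, where a dropped function gives a side consisting of one point. Let $X^\circ(R)$ be the set of $x\in X$ such that each $q_j(x)$ lies in the $j$th side of $R$, at distance at least $\nu$ from both ends. This margin lets us compete with real branching points.

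To *test* $R$, we maximize $\ell_R$ on $X^\circ(R)$ and update the incumbent with the maximizer. The box *passes* if

$$X^\circ(R)=\emptyset,\quad\text{or}\quad E(R)\le\delta/2,\quad\text{or}\quad\max_{X^\circ(R)}\ell_R+E(R)\le z_0. \tag{4.1}$$

The outcome does not depend on the order of the tests. A box with a side of length $\nu$ passes, so a box that fails can be halved in every direction.

**Lemma 4.1.** *Some dyadic tree with $O(\Lambda^{d+4p}N(\epsilon))$ leaves has only passing leaves.*

*Proof:* Take a tree attaining $N(\epsilon)$. We may assume that every cut lies within the box of its node. Round all cut points down to multiples of $\nu$, and ignore boxes with empty interior. If a dyadic box $R$ lies in the rounded box of a leaf $Y$, then $X^\circ(R)\subset Y$.

Partition each side of each rounded box into its maximal dyadic intervals, of which there are at most $2B$, and form the products. The products of two children refine those of their parent in one coordinate only, so they arise from them by halvings. By induction, the products belonging to the leaves are the leaves of a dyadic tree.

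Fix a leaf $Y$. Apply Proposition 3.3 for $g=4\delta,8\delta,\dots$, up to the first value that is at least $p\rho$. Cut each rectangle into $192p$ parts of size at most $g/(8p)$, and flag the endpoints of their sides on the corresponding axes. Each of at most $2p$ axes receives $O(\Lambda^2)$ flags. In the partition of $Y$'s box, keep halving every interval longer than $\nu$ that contains a flag. A flagged axis ends with $O(\Lambda^3)$ intervals, so $Y$ yields $O(\Lambda^{d+4p})$ boxes.

Let $R$ be one of them, with $X^\circ(R)\neq\emptyset$. Its sides are longer than $\nu$ and so contain no flags. Put $\gamma=z^*-\max_{X^\circ(R)}f\le p\rho$, and let $g$ be the least of our values with $g\ge\gamma$. Each rectangle of $R$ meets a flagged rectangle for this $g$, and hence lies inside it. Thus $E(R)\le g/8$.

If $g=4\delta$, then $E(R)\le\delta/2$. Otherwise $\gamma>g/2\ge4\delta$, and

$$\max\ell_R+E(R)\le z^*-\gamma+\gamma/4\le z^*-3\delta\le z_0 .$$

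In both cases $R$ passes. ■

We do not know this tree, and one wrong choice of direction may double the work below it. We therefore branch in all directions at once, with weights learned during the search. Running a learner at each node is an idea from online learning [15, 22], as is the analysis by a potential function [8].

Put $D=dB$, $S=(B+1)^d$ and $\sigma=dD+1$. Let $K$ be the least power of two with $K\ge\sigma D$. For $a\ge K$, let $[a]$ be $a$ rounded down to $1+\log_2K$ significant binary digits. Then

$$[a]\le a,\qquad a+1\le(1+2/K)[a]. \tag{4.2}$$

Every dyadic box has a counter $c(R)$, initially zero. We call a box *failed* once it has been tested and has not passed. For a failed box $R$, with halves $R_j^-$ and $R_j^+$ in direction $j$, let

$$a_j(R)=K+c(R_j^-)+c(R_j^+),\qquad \pi_j(R)=\frac{[a_j(R)]^{-\sigma}}{\sum_l[a_l(R)]^{-\sigma}} .$$

For an untested box $Q$, define weights $w(R,Q)\in[0,1]$ as follows. Put $w(Q,Q)=1$. If $R$ is failed and contains $Q$, let $w(R,Q)$ be

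$$\sum_j\pi_j(R)\,\big(w(R_j^-,Q)+w(R_j^+,Q)\big), \tag{4.3}$$

rounded down to a multiple of $1/(2DS)$. In all other cases put $w(R,Q)=0$. The rule is:

> While some untested $Q$ has $w(R_0,Q)\ge1/(2S)$, compute $w(R,Q)$ for all $R\supseteq Q$ and test $Q$. If it fails, add each $w(R,Q)$ to $c(R)$.

**Lemma 4.2.** *Suppose that some dyadic tree with $\tau$ leaves has only passing leaves. Then the rule stops after $O(B^{d+2}\tau)$ tests, and the tested boxes that passed cover $R_0$. Apart from the tests, it needs $B^{O(1)}\tau$ bit operations. The constants here depend only on $d$.*

*Proof:* We first show that, for every failed $R$ and every $j$,

$$c(R)\le1+e^{3/D}a_j(R). \tag{4.4}$$

Let $\Phi(a)=(\sum_la_l^{1-\sigma})^{1/(1-\sigma)}$. This function is increasing, satisfies $0<\Phi(a)\le\min_la_l$, and has $\partial_l\Phi=(\Phi/a_l)^\sigma$. Since $\sum_l(\Phi/a_l)^{\sigma-1}=1$, the power mean inequality gives

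$$\sum_l\partial_l\Phi\ge d^{-1/(\sigma-1)}\ge e^{-1/D}.$$

The failure of $R$ itself adds 1 to $c(R)$. A later failure changes $a=a(R)$ to $a+\Delta$ with $\Delta\in[0,1]^d$, and by (4.3) it adds at most $\sum_l\pi_l\Delta_l$ to $c(R)$. For every $a'$ between $a$ and $a+\Delta$, (4.2) gives

$$\pi_l\le(1+2/K)^\sigma\frac{(a'_l)^{-\sigma}}{\sum_m(a'_m)^{-\sigma}}\le e^{3/D}\partial_l\Phi(a') .$$

So the increase of $c(R)$ is at most $e^{3/D}(\Phi(a+\Delta)-\Phi(a))$. Summing over the failures proves (4.4).

Boxes that have not failed have counter zero, and these include the leaves of the given tree. Apply (4.4) down that tree, whose depth is at most $D$. We obtain $c(R_0)\le e^3(K+1)\tau$. Every failure adds at least $1/(2S)$ to $c(R_0)$, so there are $O(SK\tau)$ failures. Every tested box other than $R_0$ is a half of a failed box. Since $K=O(B^2)$, this bounds the number of tests.

For the covering, take a point of $R_0$ with no coordinate a multiple of $\nu$. When the rule has stopped, start a random walk at $R_0$. At a failed box $R$, choose $j$ with probability $\pi_j(R)$ and move to the half containing the point. Within $D$ steps, the walk ends at a box that passed or is untested.

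Only $S$ dyadic boxes contain the point, so some $Q$ is the final box with probability at least $1/S$. Suppose $Q$ is untested. The probability of reaching it obeys (4.3) without rounding, and hence

$$w(R_0,Q)\ge\frac1S-\frac{D}{2DS}=\frac1{2S}.$$

This contradicts termination, so $Q$ passed. The points considered are dense, and the covering follows.

For the bookkeeping, store only the untested halves of failed boxes, the tested boxes, and the boxes containing them. Register each untested half $Q$ with the at most $S$ boxes that contain it. Recompute $w(R_0,Q)$ only when one of those boxes fails or changes its $\pi$. We have $K\le a_j\le K+2^{d(B+1)}$, and $[a]$ takes $K$ values between consecutive powers of two. Hence each $\pi(R)$ changes $O(KB)$ times. Each $Q$ is therefore recomputed $O(SKB)$ times, at a cost of $B^{O(1)}$ each. ■

**Lemma 4.3.** *If $B_0$ is large enough in terms of $p$ and $d$, the round ends with a $\delta$-optimal incumbent.*

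*Proof:* Halving every $r_i$-side $\Lambda+\lceil\log_22p\rceil$ times gives a dyadic tree with $E(R)\le\epsilon/2$ at all leaves. By Lemma 4.2, there are $O(B^{d+2}2^{p\Lambda})$ tests. We show that the margins of so few boxes cannot hide all the good points.

Scale the denominator $b_j$ of $q_j$ so that $1\le b_j\le\kappa$ on $X$. The affine function $L_j=b_j\cdot(q_j-q_j(x^*))$ vanishes at $x^*$, and $|L_j(x^j)|\ge1/2$ for some $x^j\in X$. Let

$$x'=x^*+\frac1d\sum_jt_j(x^j-x^*),$$

with the $t_j$ independent and uniform in $[0,1]$. Each event $|L_j(x')|<1/(8d^2)$ has probability at most $1/(2d)$. Fix an $x'\in X$ for which none occurs.

Along the segment $x(t)=x^*+t(x'-x^*)$, each $q_j$ is monotone, and

$$\Big|\frac{\mathrm d}{\mathrm dt}q_j(x(t))\Big|=\frac{|L_j(x')|\,b_j(x^*)}{b_j(x(t))^2}\ge\frac{4^{-\Lambda}}{8d^2}.$$

Consider the values $t$ for which some $q_j(x(t))$ is within $\nu$ of an end of the $j$th side of a tested box. They have measure $O(B^{d+2}2^{(p+2)\Lambda-B})$. For a suitable $B_0$, this is less than $4^{-\Lambda}/(2p)$ for every $\Lambda\ge1$. On the other hand,

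$$|r_i(x(t))-r_i(x^*)|=\frac{t\,\xi_i(x')}{\xi_i(x(t))}\,|r_i(x')-r_i(x^*)|\le t\kappa\rho\le t\,4^\Lambda\epsilon .$$

So $x(t)$ is $(\epsilon/2)$-optimal for all $t\le4^{-\Lambda}/(2p)$.

By the covering in Lemma 4.2, some $(\epsilon/2)$-optimal $x$ therefore lies in $X^\circ(R)$ for a tested box $R$ that passed. By (3.1) and (4.1), either the maximizer found in $R$ has $f$-value at least $f(x)-\delta/2$, or $z_0\ge f(x)$. ■

### EXTRAPOLATION

A small cover need not come from a small tree. The second rule therefore builds a new family of boxes in every round.

A *block* is a product of ranges $U_i\le\xi_i\le2U_i$ with $U_i\in\{1,2,4,\dots,2^{\Lambda-1}\}$. A *$\delta$-tile* of this block, with *format* $m\in\{0,\dots,\Lambda\}^p$, is a product of $p$ rectangles of the following kind:

- the $\xi_i$-side is one of the $2^{m_i}$ equal parts of $[U_i,2U_i]$;
- the $r_i$-side joins two consecutive multiples of $2^{m_i}\delta/p$.

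Each of these rectangles has size at most $\delta/p$. We say that a tile contains $x$, or $y(x)$, if it contains the corresponding pairs $(r_i,\xi_i)$.

The round receives a list $\mathcal L$ of $\delta$-tiles. We call the list *valid* if one of its tiles contains $x^*$. For each $R\in\mathcal L$, we first maximize $\ell_R$ over the points of $X$ in $R$ and update the incumbent. Let $z$ be the incumbent value after all these updates, and put

$$W_R=\{y(x)\mid x\in X \text{ lies in } R,\ \ell_R(x)\ge z-\delta\}.$$

If $\mathcal L$ is valid, then (3.1) has three consequences. We have $z\ge z^*-\delta$. Every $W_R$ consists of images of $2\delta$-optimal points. And $y(x^*)\in W_R$ whenever $R$ contains $x^*$.

For each nonempty $W_R$ we compute a barycentric spanner, a notion due to Awerbuch and Kleinberg [2]. Here it is a set of points $y^0,\dots,y^{2p}\in W_R$ such that every $y\in W_R$ can be written as

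$$y=y^0+\sum_{l=1}^{2p}\alpha_l(y^l-y^0),\qquad|\alpha_l|\le4^p. \tag{4.5}$$

To find one, take any $y^0\in W_R$, and let $y^1$ maximize the absolute value of the first coordinate of $y-y^0$. Clear this coordinate from each $y-y^0$ by subtracting a multiple of $y^1-y^0$, the zero multiple if the maximum is zero. This is a linear operation whose multiplier is at most 1 in absolute value. Repeat with the reduced vectors and the next coordinate. The $l$th reduced pivot is a combination of the vectors $y^j-y^0$ with coefficients of total absolute value at most $2^{l-1}$. This gives (4.5) with $O(p)$ linear programs.

Put $C=1+2p\,4^p$ and $J=2(8C)^{2p}(\Lambda+1)^p$. Let $H$ be the least power of two with $H\ge2^\Lambda J^2$. Define

$$\mathcal G=\{1,\dots,H\}^{2p},\qquad y_R(n)=y^0+\sum_l\frac{n_l}{2pH}(y^l-y^0).$$

Then $y_R(\mathcal G)\subset W_R$. Let $\beta\in(0,1)$ be the permitted probability of error, and put $Z=\lceil\log_2(|\mathcal G|^2/\beta)\rceil$. At the start of the round no tile is marked. The rule is:

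> *Marking.* For each $R\in\mathcal L$ with $W_R\ne\emptyset$, draw independent uniform points $n\in\mathcal G$. Call $n$ *covered* if $y_R(n)$ lies in a marked tile of the block of $R$. If a draw is not covered, mark all $\delta$-tiles of that block that contain $y_R(n)$. Go on to the next $R$ after $Z$ consecutive covered draws.
>
> *Extrapolation.* Take all pairs of marked tiles $Q,Q'$ with the same block and format, allowing $Q=Q'$. Let $o,o'$ be their centers in the coordinates $(r_i,\xi_i)$. For all distinct integers $j,j'\in[J,2J]$, form the point $(j'o-jo')/(j'-j)$. Put into the new list every $(\delta/2)$-tile of that block and format that has a point within $7J$ side lengths of $Q$ from this point in each coordinate.

The marking step is the classical covering rule of [4]. The extrapolation step adapts an idea used for Kakeya sets, that a point of a segment is determined by two slices; see Bourgain [7].

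**Lemma 4.4.** *If $\mathcal L$ is valid, then $O(\Lambda^pM(\epsilon))$ draws are uncovered, and the new list has $O(\Lambda^{2p^2+6p}M(\epsilon)^2)$ entries, counted with repetitions.*

*Proof:* Apply Proposition 3.3 with $g=2\delta$ to each set of a smallest cover. Each resulting rectangle meets at most three ranges $[U,2U]$. Intersect it with each of them, and let $[s,t]\times[u,v]$ be one of the pieces.

Let $m\le\Lambda$ be the largest integer with $2^{-m}U\ge v-u$. If $m<\Lambda$, then $(v-u)/v>2^{-m-2}$, so $t-s\le192\cdot2^m\delta$. If $m=\Lambda$, then $t-s\le\rho\le2^m\delta$. In both cases, $O(1)$ tile rectangles with parameter $m$ cover the piece.

Taking products, we get a family of $O(\Lambda^pM(\epsilon))$ tiles. Every $2\delta$-optimal point of a block lies in a member belonging to that block. Each uncovered draw thus marks a new member of this family, which proves the first claim.

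One draw marks $O(\Lambda^p)$ tiles, so there are $O(\Lambda^{4p}M(\epsilon)^2)$ pairs $Q,Q'$. Each pair contributes $O(J^{2p+2})$ entries, and $J=O(\Lambda^p)$. ■

**Lemma 4.5.** *If $\mathcal L$ is valid, then the new list is valid with probability at least $1-\beta/|\mathcal G|$.*

*Proof:* Fix $R\in\mathcal L$ containing $x^*$. While $R$ is treated, each uncovered draw covers a new point of $\mathcal G$. Hence at most $|\mathcal G|$ streaks of draws begin with less than half of $\mathcal G$ covered. Each such streak reaches length $Z$ with probability at most $2^{-Z}$. With the stated probability, at least half of $\mathcal G$ is therefore covered in the end. We assume this.

There are $(\Lambda+1)^p$ formats. So some $\mathcal G'\subset\mathcal G$ with $|\mathcal G'|\ge H^{2p}/(2(\Lambda+1)^p)$ is mapped into marked tiles of one format, in the block of $R$. By (4.5), $y(x^*)=y_R(n^*)$ for a real vector $n^*$ with $\|n-n^*\|_\infty\le CH$ for all $n\in\mathcal G$.

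For integers $j\in[J,2J]$, let

$$V_j=\{\lfloor(n-n^*)/j\rfloor\mid n\in\mathcal G'\},$$

with the floor taken in each coordinate. Each $V_j$ has at least $|\mathcal G'|/(2J)^{2p}$ elements. All of them lie in one set of at most $(4CH/J)^{2p}$ integer points. By the choice of $J$, two of these $J+1$ sets intersect.

Thus there are $n,n'\in\mathcal G'$ and $j\ne j'$ with $\|(n-n^*)/j-(n'-n^*)/j'\|_\infty<1$. For $\lambda=j'/(j'-j)$, this gives

$$\|\lambda n+(1-\lambda)n'-n^*\|_\infty\le4J^2,\qquad|\lambda|+|1-\lambda|\le4J .$$

Let $\psi$ be an affine function whose range on $W_R$ has length at most $\omega$. Then

$$\big|\lambda\psi(y_R(n))+(1-\lambda)\psi(y_R(n'))-\psi(y(x^*))\big|\le\frac{4J^2\omega}{H}\le4\cdot2^{-\Lambda}\omega. \tag{4.6}$$

For $\psi=\xi_i$ we may take $\omega=U_i$. For the summand $\psi=\ell_i$ of $\ell_R$, Lemma 3.1 allows $\omega=2^\Lambda\delta/p$. That lemma also gives $0\le r_i-\ell_i\le\delta/p$ on $W_R$. Hence the left side of (4.6) with $r_i$ in place of $\psi$ is at most $(4J+5)\delta/p$.

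Every $\delta$-tile of the block has $\xi_i$-side at least $2^{-\Lambda}U_i$ and $r_i$-side at least $\delta/p$. Let $Q,Q'$ be marked tiles of our format containing $y_R(n)$ and $y_R(n')$. Replacing these two points by the centers $o,o'$ adds an error of at most $2J$ side lengths. So, in the coordinates $(r_i,\xi_i)$, the point $x^*$ is within $6J+5\le7J$ side lengths of $\lambda o+(1-\lambda)o'$. It lies in the same block, and hence in a tile of the new list. ■

## 5. Description of the algorithm

The algorithm does not need to know $k$, $M(\epsilon)$ or $N(\epsilon)$.

```
algorithm ADAPTRATIO.
begin
  compute the ranges of Section 2 and Λ;
  take any vertex of X as the incumbent;
  δ := the least of ε, 2ε, 4ε, ... that is at least pρ;
  if the rule is extrapolation then
    L := all δ-tiles of format 0 whose r_i-sides meet r_i(X);
  while δ ≥ ε do begin
    if the rule is weighted bisection then
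      forget earlier tests and counters, and run the rule until it stops
    else
      bound the tiles of L, mark, and replace L by the extrapolated list;
    δ := δ/2
  end;
  return the incumbent
end;
```

**Theorem 5.1.** *Fix $p$, $d$ and $k$. Let (2.1) satisfy the assumptions of Section 2, and let $\epsilon>0$. Under either rule, ADAPTRATIO terminates with a feasible solution.*

*(i) Under weighted bisection, the solution is $\epsilon$-optimal, and the number of linear programs is*

$$O\big(\Lambda^{2d+4p+3}\,N(\epsilon)\big).$$

*(ii) Under extrapolation, with probability at least $1-\beta$, the solution is $\epsilon$-optimal and the number of linear programs is*

$$O\big(\Lambda^{2p^2+6p+1}\,M(\epsilon)^2\big).$$

*If the problem, the list and $\epsilon$ are rational, with encoding length $L$, then the whole running time is $N(\epsilon)L^{O(1)}$ in (i). In the event described in (ii), it is $M(\epsilon)^2(L+\log(1/\beta))^{O(1)}$.*

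*Proof:* There are at most $\Lambda+\lceil\log_2p\rceil+1$ rounds, and each is finite.

(i) Every feasible point is $p\rho$-optimal, so the first round starts as required. By Lemma 4.3, so does each later round, and the last one ends with an $\epsilon$-optimal point. By Lemmas 4.1 and 4.2, a round makes $O(\Lambda^{d+2}\cdot\Lambda^{d+4p}N(\epsilon))$ tests.

(ii) The first list covers $X$ and has $O(\Lambda^p)$ tiles. There are fewer than $|\mathcal G|$ rounds, so by Lemma 4.5 all lists are valid with probability at least $1-\beta$. In that event, the last round gives $z\ge z^*-\epsilon$. Lemma 4.4 bounds the lengths of the lists, and each listed tile costs $O(1)$ linear programs.

For rational data we have $\Lambda=L^{O(1)}$. Every program in a round has the constraints of $X$ and $O(1)$ further inequalities. If we use vertex solutions, all coefficients have polynomial length. The remaining work in (i) is bounded in Lemma 4.2. In (ii), a round makes at most $Z$ draws for each listed tile and each uncovered draw, and a draw takes time $L^{O(1)}$. ■

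Thus any upper bound on the size of such trees, for any algorithm and on any class of instances, passes to weighted bisection up to the factor in (i).

For $\epsilon=0$, Corollary 5.2 of [17] gives convergence in the limit. A finite method can be had by enumerating faces. The next result keeps the instance-wise bounds as well.

**Corollary 5.2.** *Fix $p$, $d$ and $k$, and let the data be rational of length $L$. There is $\epsilon_0=2^{-L^{O(1)}}$ such that ADAPTRATIO with tolerance $\epsilon_0$, followed by a polynomial-time step, returns an exact optimal solution with algebraic coordinates. Weighted bisection does so in time $N(\epsilon_0)L^{O(1)}$. Extrapolation does so with probability at least $1-\beta$, in time $M(\epsilon_0)^2(L+\log(1/\beta))^{O(1)}$. Moreover, $N(\epsilon_0)\le N(0)$ and $M(\epsilon_0)\le M(0)$.*

*Proof:* Given $x\in X$, fix all denominators at their values at $x$. Maximizing $f$ is then a linear program on $X$ with $p$ additional equations. An optimal vertex lies on a face $P$ of $X$ of dimension at most $p$, and $z_P=\max_Pf\ge f(x)$. In particular, $z^*$ is one of the numbers $z_P$.

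On such a face the problem has at most $p$ variables. In a fixed number of variables, quantifier elimination and the computation of algebraic sample points take polynomial time [10]. So $z_P$ and a maximizer can be computed in time $L^{O(1)}$, and $z_P$ is a root of a nonzero integer polynomial whose degree and coefficient length are $L^{O(1)}$.

Distinct roots of such a polynomial are at least $2^{-L^{O(1)}}$ apart [6, Chapter 10]. Applied to the product of two of them, this shows that distinct values $z_P$ differ by more than some $\epsilon_0=2^{-L^{O(1)}}$. If $x$ is $\epsilon_0$-optimal, its face therefore has $z_P=z^*$. The last assertion holds because a $0$-fathomable set is $\epsilon_0$-fathomable. ■

## 6. Behavior on two test problems

We have not implemented the algorithm. Instead we analyze two instances for each fixed $p\ge2$. Both have positive numerators and $N(0)\le2^p$. By Theorem 5.1, ADAPTRATIO solves each of them with $(\log(1/\epsilon))^{O(1)}$ linear programs as $\epsilon\to0$.

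### BRANCHING ON THE RATIOS

Let $X$ be given by

$$1\le\eta_i\le2,\qquad\tfrac12\le\xi_i\le2,\qquad\sum_i\big(\eta_i+5|\xi_i-1|\big)\le\tfrac{3p}2 .$$

Within the bounds on the variables, $\eta_i/\xi_i\le\eta_i+4|\xi_i-1|$. Hence $z^*=3p/2$, and the cuts $\xi_i=1$ give $2^p$ leaves that are $0$-fathomable.

Now consider the optimal points with all $\xi_i=1$ and $\eta_i\in[5/4,7/4]$. On a cone $s_i\le r_i\le t_i$, Kuno's overestimator [17, (3.1) and (3.2)] exceeds $r_i$ at such a point by

$$\min\Big\{(r_i-s_i)\Big(\frac{t_i+1}{u_i}-1\Big),\ (t_i-r_i)\Big(1-\frac{s_i+1}{v_i}\Big)\Big\},$$

where $u_i\le2$ and $v_i\ge3$ are his bounds on $\xi_i+\eta_i$. This excess is at least $\min\{r_i-s_i,\,t_i-r_i\}/12$.

So a discarded cone contains only those of our points that lie within $12\epsilon$ of a corner of $\prod_i[s_i,t_i]$ in each coordinate. Our points form a polytope of dimension $p-1$. Kuno's algorithm therefore needs $\Omega(\epsilon^{1-p})$ subproblems, whichever branching points it uses.

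### BRANCHING ON THE DENOMINATORS

Let $\eta_i=\xi_i+w_i$, and let $X$ be given by

$$1\le\xi_i\le2,\qquad-\tfrac12\le w_i\le\tfrac14,\qquad\sum_i\max\{2w_i,w_i\}\le0 .$$

Here $r_i\le1+\max\{2w_i,w_i\}/2$. Hence $z^*=p$, every point with $w=0$ is optimal, and the cuts $r_i=1$ give $2^p$ leaves that are $0$-fathomable.

Take an $\epsilon$-fathomable leaf defined by a box in the $r_i$ and $\xi_i$. Suppose that its $\xi_i$-sides are $[u_i,v_i]$ and that all its $r_i$-sides contain $[1-2a,1+a]$, where $0<a\le1/4$. Then $T_i$ contains $(v_i,v_i-a)$. It also contains $(u_i,u_i+a)$, as we see by setting another $w_j$ to $-2a$. Concavity of $\phi$ at the optimal point with central denominators gives

$$\epsilon\ge\frac a2\Big(\frac1{u_i}-\frac1{v_i}\Big)\ge\frac{a(v_i-u_i)}8 .$$

A tree that branches only on denominators allows $a=1/4$, so it has $\Omega(\epsilon^{-p})$ leaves.

Suppose instead that we always halve a longest side of the rescaled box in all $2p$ coordinates. The range of $r_i$ is $[1/2,5/4]$, so the value 1 is a trisection point of every side that contains it. The rescaled sides differ by a factor of at most two. Each leaf meeting $\{w=0\}$ thus allows $a=(v_i-u_i)/16$, and the tree has $\Omega(\epsilon^{-p/2})$ leaves. Both of these lower bounds hold for every relaxation of the form (2.2).

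We do not know whether the exponent 2 in Theorem 5.1(ii) can be lowered.
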